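# How far quadratic regional stability conditions can reach for plants driven through a sigmoidal neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study controllable, antistable, discrete-time plants $x^+=Ax+b\sigma(u)$ under linear state feedback. The sigmoid $\sigma$ is odd, concave on the positive axis, and departs from linearity as a power law. Within a factor linear in the state dimension, we determine the set of states that contractive ellipsoids can certify over all gains. For $\sigma=\tanh$ and $|\det A|\ge2$, it is a scaled null controllable region for inputs bounded in $\ell_6$. We give similar descriptions for the auxiliary-function and sector-narrowing conditions of La Bella, Farina, D'Amico and Zaccarian. On a planar tanh plant with a slow mode of rate $\epsilon$, those two conditions reach distances of exact order $\epsilon^{-1/2}$ and $\epsilon^{-3/4}$. The best quadratic certificate reaches $\epsilon^{-5/6}$, and the true basin of a suitable gain reaches $\epsilon^{-1}$. The $\epsilon^{-5/6}$ barrier is also proved for a two-neuron network with integral action.

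## 1 Introduction

Control systems built on recurrent neural network (RNN) models contain bounded activation functions, so their stability is often only regional. A design is then judged by the size of the certified estimate of the basin of attraction, usually an ellipsoid obtained from linear matrix inequalities (LMIs).

For saturations, the standard tool is the generalized sector condition (Gomes da Silva & Tarbouriech 2005). For smooth activations, local sectors are used in (Yin et al. 2022). La Bella et al. (2024) give two design conditions for sigmoidal RNNs, one based on an auxiliary function and one on sector narrowing. The first gives the larger estimate on their benchmark, and they leave the comparison open. Sector narrowing has since been extended to incremental stability (Ravasio et al. 2025). Tighter polynomial and quadratic descriptions of tanh appear in (Junnarkar et al. 2026, Khalife et al. 2026).

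The closest earlier results are the exact contractivity tests for ellipsoids under concave sector bounds (Hu et al. 2004, Hu & Lin 2005). They decide whether a given ellipsoid is certified. Quadratic Lyapunov functions are also well known to be conservative. To our knowledge, however, no earlier result says how large the certified set can be for a smooth sigmoid once the gain is optimized.

This paper answers that question for antistable plants driven through one neuron. Each method certifies approximately the states from which $x^+=Ax+bv$ can be kept bounded by an input sequence $v$ obeying a specific constraint. For $\sigma=\tanh$ and $M=|\det A|\ge2$, the constraints are as follows.

| Method | Constraint on $v$ | Reach in the planar example |
|---|---|---|
| Auxiliary function (for $M\le7$; infeasible for $M\ge e^2$) | $\Vert v\Vert_2\le1$ | $\epsilon^{-1/2}$ |
| Sector narrowing | $(\Vert v\Vert_2\Vert v\Vert_\infty)^{1/2}\le M^{-1/2}$ | $\epsilon^{-3/4}$ |
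| All contractive ellipsoids | $\Vert v\Vert_6\le M^{-1/2}$ | $\epsilon^{-5/6}$ |
| True basin of one explicit gain (inner bound) | $\Vert v\Vert_\infty\le M^{-1/2}$ | $\epsilon^{-1}$ |

In dimension $n$, the first three rows are accurate within a factor $O(n)$. The last holds after shrinking by a factor $O(n^{5/2})$. Thus the two conditions can be improved by an unbounded factor without giving up ellipsoids. No further refinement of the description of tanh can pass the third row, which still misses the true basin by an unbounded factor.

The exponent 6 has a simple origin. A quadratic function that decreases under $\sigma(Kx)$ also decreases under $Kx$. Under an input between the two, it decreases by an extra amount proportional to $(Kx-\sigma(Kx))^2$, which is of sixth order for tanh. Most of the work lies in showing that this obstruction, together with an amplitude bound, is the only one up to the factor $O(n)$.

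Several ingredients are known:

- The feasibility threshold in Theorem 1 is the sector bound of Elia & Mitter (2001) and Fu & Xie (2005).
- Lemma 1 parallels a result for saturations in (Kiyama & Iwasaki 2000).
- The auxiliary gain in Theorem 2 and the convexity in Lemma 2 follow ideas of Hu & Lin (2002) and Hu et al. (2004).
- Bounding an impulse response through the diagonal of a Hankel matrix is due to Boyd & Doyle (1987).

Section 2 states the problem. Section 3 derives outer bounds on the certified sets, and Section 4 designs controllers that attain them. Section 5 treats tanh and the examples, and Section 6 concludes.

*Notation:* $|x|$ is the Euclidean norm. For $P\succ0$, $\|x\|_P=(x^\top Px)^{1/2}$, and the same symbol denotes the induced matrix norm. We set $\mathcal E(P)=\{x:\|x\|_P\le1\}$ and, for a row vector $K$, $\|K\|_P^*=\max_{x\in\mathcal E(P)}|Kx|$. Sequences are indexed by $t\ge0$, $\|v\|_r$ is the $\ell_r$ norm, and $g*h$ is the convolution. Scalar functions act on sequences entrywise. The symbol $\asymp$ means equality up to positive constant factors.

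## 2 Problem statement

### 2.1 Plant model

Consider
$$x^+=Ax+b\,\sigma(u),\qquad u=Kx,\qquad x\in\mathbb R^n. \tag{1}$$
This is the model of La Bella et al. (2024) with one neuron, through which the input acts. Let $q(y)=y-\sigma(y)$.

**Assumption 1.** The pair $(A,b)$ is controllable, and every eigenvalue of $A$ has modulus greater than one.

**Assumption 2.** The function $\sigma$ is odd, nondecreasing, bounded by one, and concave on $[0,\infty)$. For some $p>1$, the ratio $q(y)/y^p$ has a finite positive limit as $y\downarrow0$.

Both assumptions are in force except in Section 5.3. Assumption 2 holds for $\tanh y$ with $p=3$, and for $y/(1+|y|)$ with $p=2$.

The function $q$ is convex and increasing on $[0,\infty)$. The ratio $\theta(y)=q(y)/y$ increases continuously and strictly from 0 to 1, and $\theta(y)\asymp y^{p-1}$ on $(0,3]$. Put $M=|\det A|$ and $m=\sqrt{M^2-1}$, and define $y_*,\kappa,\omega$ by
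$$\theta(y_*)=\frac2{M+1},\qquad \kappa=\sigma(y_*)=\frac{M-1}{M+1}\,y_*,\qquad \omega=q(y_*)=\frac{2y_*}{M+1}=\frac{2\kappa}{M-1}. \tag{2}$$
Since $\kappa\le1$, we have $y_*\le3$ when $M\ge2$.

### 2.2 Certified sets

A pair $(K,P)$ is a *quadratic certificate* if, for some $\gamma<1$,
$$\|Ax+b\sigma(Kx)\|_P\le\gamma\|x\|_P\qquad\forall x\in\mathcal E(P). \tag{3}$$
Letting $x\to0$ shows that (3) implies $\|A+bK\|_P\le\gamma$. We now restate the two conditions of La Bella et al. (2024), after a congruence and a Schur complement.

*Sector narrowing* (their Theorem 2). For a level $\bar y>0$, put
$$\alpha=\frac{\sigma(\bar y)}{\bar y},\qquad \mu=\frac{1-\alpha}{1+\alpha}.$$
Their sector parameter is $\alpha/(1-\alpha)$. The condition requires $\|K\|_P^*\le\bar y$ and, for some $\Lambda>0$,
$$\|Ax+bv\|_P^2-\|x\|_P^2<\Lambda(v-Kx)(v-\alpha Kx)\qquad\forall(x,v)\ne0. \tag{4}$$
The strict S-lemma (Boyd et al. 1994, §2.6.3) concerns quadratic forms $F_0,F_1$, where $F_1$ takes a negative value. It says that $F_0<0$ on $\{F_1\le0\}\setminus\{0\}$ if and only if $F_0-\Lambda F_1$ is negative definite for some $\Lambda\ge0$. Sector narrowing is therefore equivalent to
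$$\|K\|_P^*\le\bar y,\qquad\|A+bK\|_P<1,\qquad\|A+\alpha bK\|_P<1. \tag{5}$$

*Auxiliary function* (their Theorem 1). Let $\Theta=\max_{y>0}(\mathrm{sat}(y)-\sigma(y))/y$, which equals $1-\sigma(1)$. The condition requires a row vector $H$ with $\|H\|_P^*\le1$ and numbers $\Lambda_1,\Lambda_2>0$ such that, for all $(x,d,\psi)\ne0$,
$$\|Ax+b(Kx-d-\psi)\|_P^2-\|x\|_P^2<\Lambda_1d\,\big(d-(K-H)x\big)+\Lambda_2\psi(\psi-\Theta Kx). \tag{6}$$

Both conditions imply (3). For each of (3), (5) and (6), take the closure of the union of the certified ellipsoids over all gains. Call these sets $\mathcal D_{\rm q}$, $\mathcal D_{\rm sn}(\bar y)$ and $\mathcal D_{\rm af}$. Let $\mathcal D_{\rm sn}$ be the closure of $\bigcup_{\bar y}\mathcal D_{\rm sn}(\bar y)$. Adding performance constraints, such as an $\mathcal H_2$ bound, can only shrink these sets. The true basin of attraction of (1) is denoted by $\mathcal B(K)$.

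### 2.3 Null controllable regions

For a bounded sequence $v$, the solution of $x^+=Ax+bv$ is bounded for exactly one initial state, namely
$$\Phi(v)=-\sum_{t\ge0}A^{-t-1}b\,v_t.$$
The certified sets will be compared with
$$\begin{aligned}\mathcal N_r&=\Phi\{v:\|v\|_r\le1\},\\ \mathcal S(\bar y)&=\Phi\{v:\|v\|_\infty\le\bar y,\ \|v\|_2\le\bar y/(m\mu)\},\\ \mathcal Q&=\Phi\{v:\|v\|_\infty\le\kappa,\ \|q(v)\|_2\le\omega\}.\end{aligned}$$
These sets are convex and symmetric. They are compact, because the sets of inputs are uniformly bounded and closed under pointwise limits. Since $|\sigma|\le1$, we have $\mathcal B(K)\subseteq\mathcal N_\infty$ for every $K$.

## 3 Regional stability analysis

### 3.1 Limits of the auxiliary function

When the gain is free, the first condition is a special case of the second.

**Lemma 1.** *An ellipsoid is certified by (6) for some gain if and only if it is certified by sector narrowing with $\bar y=1$ for some gain. Hence $\mathcal D_{\rm af}=\mathcal D_{\rm sn}(1)$.*

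**Proof of Lemma 1.** For $\bar y=1$ we have $\alpha=1-\Theta$. The right side of (6) is nonpositive for each of the choices
$$(d,\psi)=\big((K-H)x,\,0\big),\qquad(d,\psi)=\big(\alpha(K-H)x,\,\Theta Kx\big).$$
They give $\|A+bH\|_P<1$ and $\|A+\alpha bH\|_P<1$. So $(H,P)$ satisfies (5).

Conversely, assume (4), and take $H=K$ and $\Lambda_2=\Lambda$. Then (6) holds on the subspace $d=0$. The first term on its right side is $\Lambda_1d^2$, so (6) holds everywhere when $\Lambda_1$ is large. □

This does not conflict with the benchmark of La Bella et al. (2024), which has three neurons and an $\mathcal H_2$ constraint.

### 3.2 Limits of sector narrowing

We will use the following fact twice:
$$\|A+bH\|_P\le1\quad\Longrightarrow\quad M-1\le\|b\|_P\|H\|_P^*. \tag{7}$$
To see it, put $T=A+bH$. Then $\det A=\det T-H\,\mathrm{adj}(T)\,b$, where $|\det T|\le1$ and $\|\mathrm{adj}(T)\|_P\le1$.

**Theorem 1.** *If sector narrowing is feasible at level $\bar y$, then $\bar y<y_*$, or equivalently $M\mu<1$. Moreover, $\mathcal D_{\rm sn}(\bar y)\subseteq\mathcal S(\bar y)$.*

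**Proof of Theorem 1.** Subtracting the two contractions in (5) gives $(1-\alpha)\|b\|_P\|K\|_P^*<2$. By (7), $M-1\le\alpha\|b\|_P\|K\|_P^*$. Hence $(1-\alpha)(M-1)<2\alpha$, which is the first claim.

Setting $v=0$ in (4) gives $A^\top PA\preceq P+\Lambda\alpha K^\top K$. Taking determinants yields $M^2\le1+\Lambda\bar y^2$, so $\Lambda\ge m^2/\bar y^2$.

Now start from $x_0\in\mathcal E(P)$ and apply $v=\frac{1+\alpha}2Kx$ to $x^+=Ax+bv$. By (4), $\|x\|_P^2$ decreases by at least $\Lambda\mu^2v^2$ at each step. The solution stays in $\mathcal E(P)$, so $x_0=\Phi(v)$. The input satisfies $\|v\|_\infty\le\bar y$ and $\|v\|_2\le\bar y/(m\mu)$. □

### 3.3 Limits of all quadratic certificates

The next bound uses no sector description. It applies to every test that establishes (3).

**Theorem 2.** $\mathcal D_{\rm q}\subseteq\frac32\mathcal Q$.

**Proof of Theorem 2.** Let $(K,P)$ satisfy (3), and put $\rho=\|K\|_P^*$. At a point of $\mathcal E(P)$ with $Kx=\rho$, both $Ax+b\rho$ and $Ax+b\sigma(\rho)$ lie in $\mathcal E(P)$. Therefore
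$$\|b\|_P\,q(\rho)\le2. \tag{8}$$

Complete the square in $v$ to write
$$\|Ax+bv\|_P^2-\|x\|_P^2=\|b\|_P^2\big[(v-Gx)^2-\varphi(x)\big], \tag{9}$$
where $G$ is a row vector and $\varphi$ is a quadratic form. The choice $v=Kx$ shows that $\varphi\ge0$. The choice $v=\sigma(Kx)$ on the boundary of $\mathcal E(P)$ gives, by homogeneity,
$$|Gx|\le\sigma(\rho)\|x\|_P+\sqrt{\varphi(x)}\qquad\forall x.$$

By the Hahn–Banach theorem, a linear form bounded by a sum of two seminorms splits into two forms, each bounded by one of them. So there is $H$ with $\|H\|_P^*\le\sigma(\rho)$ and $|(G-H)x|\le\sqrt{\varphi(x)}$. By (9), $\|A+bH\|_P\le1$, and (7) gives
$$M-1\le\|b\|_P\,\sigma(\rho). \tag{10}$$
From (8) and (10), $q(\rho)/\sigma(\rho)\le2/(M-1)=\omega/\kappa$. The function $q/\sigma$ is strictly increasing, so $\rho\le y_*$. Then (10) gives $\|b\|_P\ge2/\omega$.

Fix $x\in\mathcal E(P)$ and put $y=Kx$. As a function of $v$, (9) is a quadratic with leading coefficient $\|b\|_P^2$. It is nonpositive at $\sigma(y)$ and at $y$. Between these points it is therefore at most $-\|b\|_P^2(v-\sigma(y))(y-v)$. Choose
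$$v=\sigma(y)+\tfrac12q(\sigma(y)).$$
Since $|q(y)|\ge|q(\sigma(y))|$, this point lies between $\sigma(y)$ and $y$, at distance at least $\frac12|q(\sigma(y))|$ from each. Hence
$$\|Ax+bv\|_P^2\le\|x\|_P^2-\omega^{-2}q(\sigma(y))^2.$$

Iterating from $x_0\in\mathcal E(P)$ gives $x_0=\Phi(v)$ and $\sum_tq(\sigma(y_t))^2\le\omega^2$. Finally, $|\frac23v_t|\le|\sigma(y_t)|\le\kappa$, so $\frac23x_0\in\mathcal Q$. □

**Remark 1.** Extra states do not help. Suppose the loop has state $(x,x_c)$, where $x_c$ collects stable plant modes or the states of a dynamic, possibly nonlinear, controller. Suppose also that $u$ is linear in $(x,x_c)$. Given a quadratic certificate for this loop, let $x_c(x)$ be the linear map that minimizes the Lyapunov function for fixed $x$. Substituting it into the Lyapunov function and into $u$ gives a certificate for (1). Its ellipsoid is the projection of the original one, so that projection lies in $\frac32\mathcal Q$.

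## 4 Controller design

We now turn open-loop inputs into static gains with certified ellipsoids. All the sets above transform in the same way under a linear change of coordinates. We may therefore assume that the vectors $o_t=A^{-t-1}b$ satisfy $\sum_to_to_t^\top=I$. Then $AA^\top=I+bb^\top$ and $|b|=m$.

The minimum-energy gain $K_e=-o_0^\top$ satisfies
$$A+bK_e=A^{-\top},\qquad|K_e|=m/M,\qquad A^{-1}A^{-\top}=I-K_e^\top K_e.$$
Writing $A\xi+bw=A^{-\top}\xi+b(w-K_e\xi)$ and expanding the square gives
$$|A\xi+bw|^2-|\xi|^2=M^2(w-K_e\xi)^2-w^2. \tag{11}$$

### 4.1 From input sequences to ellipsoids

The first lemma combines certificates. The second reduces a general input to convolutions. The third builds an ellipsoid from a convolution.

**Lemma 2.** *Let $(K_j,P_j)$ be finitely many quadratic certificates, and let $\pi_j>0$ sum to one. Then some quadratic certificate has an ellipsoid containing $\sum_j\pi_j\mathcal E(P_j)$. The same holds for sector narrowing at a fixed level. In particular, $\mathcal D_{\rm q}$ and $\mathcal D_{\rm sn}(\bar y)$ are convex.*

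**Proof of Lemma 2.** Define
$$\|x\|_P^2=\min\Big\{\sum_j\pi_j\|x_j\|_{P_j}^2:\ \sum_j\pi_jx_j=x\Big\}.$$
Then $\mathcal E(P)\supseteq\sum_j\pi_j\mathcal E(P_j)$, and the minimizers $x_j$ are linear in $x$. Put $y_j=K_jx_j$, $Kx=\sum_j\pi_jy_j$ and $t_j=\|x_j\|_{P_j}$. On $\mathcal E(P)$ we have $\sum_j\pi_jt_j\le1$.

Let $\gamma<1$ be a common contraction factor. If $\|Ax_j+bv_j\|_{P_j}\le\gamma t_j$ for all $j$, then
$$\|Ax+bv\|_P\le\gamma\|x\|_P\qquad\text{for }v=\sum_j\pi_jv_j. \tag{12}$$
For sector narrowing, the choices $v_j=y_j$ and $v_j=\alpha y_j$ give the two contractions in (5). Also $|Kx|\le\bar y\sum_j\pi_jt_j\le\bar y$ on $\mathcal E(P)$.

For quadratic certificates, take $x\in\mathcal E(P)$ and assume by symmetry that $y=Kx\ge0$. The choice $v_j=y_j$ is allowed, so (12) holds with $v=y$. When $y_j>0$, applying (3) at $x_j/t_j$ also allows $v_j=y_j-t_jq(y_j/t_j)$. By Jensen's inequality,
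$$\sum_{y_j>0}\pi_jt_j\,q(y_j/t_j)\ge q\Big(\sum_{y_j>0}\pi_jy_j\Big)\ge q(y).$$
So (12) also holds for some $v\le\sigma(y)$. The inputs satisfying (12) form an interval, which must then contain $\sigma(y)$. □

Let $v$ be finitely supported. For $e\in\{0,1\}$, put $d_i=|v_{2i+e}|^{1/2}$. Denote by $\mathcal F(v)$ the set of convolutions $g*h$ with
$$g_{i+e}=d_i\xi_i,\qquad h_i=d_i\eta_i,\qquad\|\xi\|_2\le1,\quad\|\eta\|_2\le1,\quad e\in\{0,1\},$$
where $g_0=0$ if $e=1$.

**Lemma 3.** *For finitely supported $v$, $\Phi(v)\in2n\,\mathrm{conv}\,\Phi(\mathcal F(v))$.*

**Proof of Lemma 3.** Fix $c\in\mathbb R^n$ and put $f_t=-c^\top A^{-t-1}b$. For each $e$, the matrix $\Gamma=(d_id_jf_{i+j+e})_{i,j}$ has rank at most $n$. The sum of the moduli of its diagonal entries is at most its trace norm. Hence
$$\sum_i|f_{2i+e}v_{2i+e}|\le n\max_{\|\xi\|_2,\|\eta\|_2\le1}\xi^\top\Gamma\eta\le n\max_{w\in\mathcal F(v)}c^\top\Phi(w).$$
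Adding the two parities bounds $c^\top\Phi(v)$ by $2n$ times the last maximum. Since $\Phi(\mathcal F(v))$ is compact, the claim follows by separation. □

**Lemma 4.** *Let $a,E,\bar s>0$. Let $g,h$ be finitely supported, with $\|g\|_2\|h\|_2\le a$ and $\|g*h\|_2\le E$. Then there are $P\succ0$ and linear forms $s=s(x)$, $r=r(x)$ with the following properties:*

*(i) $\Phi(g*h)\in\mathcal E(P)$;*

*(ii) $|s|\le\bar s$ and $|r|\le\sqrt2\,a$ on $\mathcal E(P)$;*

*(iii) for all $x\in\mathbb R^n$ and $v\in\mathbb R$,*
$$\|Ax+bv\|_P^2-\|x\|_P^2\le\frac{m^2}{M^2\bar s^2}\big[M^2(v-r-s)^2-(v-r)^2\big]-\frac{r^2}{2E^2}. \tag{13}$$

**Proof of Lemma 4.** Rescale so that $\|h\|_2\le1$ and $\|g\|_2\le a$, and let both be supported in $\{0,\dots,N\}$. On vectors $z$ indexed by $\{-N,\dots,N\}$, let $T$ be the truncated right shift, which is a nilpotent contraction. Put $kz=\sum_{j\ge0}g_jz_j$. Let $z^0_{-j}=h_j$ for $j\ge0$, with the other entries zero. Then $kT^tz^0=(g*h)_t$.

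For $\xi\in\mathbb R^n$, define
$$\Pi(\xi,z)=\xi+\Phi\big((kT^tz)_{t\ge0}\big),\qquad V(\xi,z)=\frac{m^2|\xi|^2}{M^2\bar s^2}+\frac{|z|^2}2+\frac1{2E^2}\sum_{t\ge0}(kT^tz)^2.$$
Let $\|x\|_P^2=\min\{V(\xi,z):\Pi(\xi,z)=x\}$. The minimizer $(\xi,z)$ is linear in $x$, and we set $s=K_e\xi$ and $r=kz$.

Property (ii) follows from the first two terms of $V$. Property (i) holds because $\Pi(0,z^0)=\Phi(g*h)$ and $V(0,z^0)\le1$. For (iii), the definition of $\Phi$ gives
$$\Pi\big(A\xi+b(v-r),\,Tz\big)=Ax+bv.$$
Evaluating $V$ at this point, and using (11) and $|Tz|\le|z|$, yields (13). □

**Remark 2.** The certificates built below from Lemma 4 satisfy (3) or (5) only weakly, with contraction factor one. This is enough to place $\Phi(g*h)$ in the corresponding closed set. Indeed, multiply $g$ by a number slightly below one, and apply the construction to $(A/\gamma,b/\gamma)$ with $\gamma<1$ close to one. This is allowed because the bounds $a,E$ used below depend continuously on $M$. The result is a certificate for $(A,b)$ with factor $\gamma$. The point it contains tends to $\Phi(g*h)$ as both parameters tend to one.

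### 4.2 Attaining the outer bounds

**Theorem 3.** *If $\bar y<y_*$, then*
$$\frac{\alpha\sqrt{1-M^2\mu^2}}{6n}\,\mathcal S(\bar y)\subseteq\mathcal D_{\rm sn}(\bar y).$$

**Proof of Theorem 3.** Put $\tau=\alpha\sqrt{(1-M^2\mu^2)/8}$. By truncation, it suffices to treat a finitely supported input $\tilde v$ satisfying the constraints that define $\mathcal S(\bar y)$. Let $g*h\in\mathcal F(\tilde v)$. Then $\|g\|_2\|h\|_2\le\|\tilde v\|_\infty$, and the inequalities of Young and Hölder give
$$\|g*h\|_2\le\|g\|_{4/3}\|h\|_{4/3}\le\|d\|_4^2\le\|\tilde v\|_2.$$

Apply Lemma 4 to $\tau g$ and $h$, with $a=\tau\bar y$, $E=\tau\bar y/(m\mu)$ and $\bar s=\alpha\bar y/2$. Set $Kx=(s+r)/(1-\mu)$. On $\mathcal E(P)$ we have $|Kx|\le\alpha\bar y/(1-\mu)\le\bar y$.

For $v=Kx$ and for $v=\alpha Kx$, we have $|v-r-s|=\mu|v|$. The bracket in (13) is then
$$M^2\mu^2v^2-(v-r)^2\le\frac{M^2\mu^2}{1-M^2\mu^2}\,r^2.$$
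With the chosen $\tau$, the right side of (13) is nonpositive. By Remark 2, $\tau\Phi(g*h)\in\mathcal D_{\rm sn}(\bar y)$. Lemmas 2 and 3 give $\frac\tau{2n}\Phi(\tilde v)\in\mathcal D_{\rm sn}(\bar y)$, and $2\sqrt8<6$. □

Sector narrowing applies one sector to the whole signal $s+r$. The improvement comes from bounding the contributions of $s$ and $r$ separately, each at its own amplitude.

**Lemma 5.** *There is $c_0\in(0,\frac12]$, depending only on $\sigma$, such that*
$$q(s+r)^2\le s^2/M^2+q(7r)^2\qquad\text{whenever }|s|\le c_0y_*\text{ and }|r|\le c_0.$$

**Proof of Lemma 5.** We may assume $s,r\ge0$. The claim is clear if $s\le6r$. Otherwise we show that $q(s+r)\le s/M$.

Define $y_0$ by $\theta(y_0)=1/3$. Choose $c_0\le\min\{1/2,y_0/6\}$ so that $\theta(2c_0y)\le\theta(y)/4$ on $(0,3]$. This is possible because $\theta(y)\asymp y^{p-1}$ there.

If $M\ge2$, then $y_*\le3$, and
$$q(s+r)\le2s\,\theta(2s)\le s\,\theta(y_*)/2\le s/M.$$

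If $M<2$, put $\hat s=\min\{s,y_0\}$. Then $\sigma(s)\ge\frac23\hat s$ and $r\le\frac16\hat s$. By (2), $(1-1/M)y_*\le2$, so $(1-1/M)s\le\min\{s/2,2c_0\}\le\hat s/2$. Hence
$$q(s+r)\le s+r-\sigma(s)\le s-\hat s/2\le s/M.\qquad\square$$

**Theorem 4.** *With $c_0$ as in Lemma 5,*
$$\frac{c_0}{480\,n}\,\mathcal Q\subseteq\mathcal D_{\rm q}\subseteq\frac32\,\mathcal Q.$$

**Proof of Theorem 4.** The second inclusion is Theorem 2. For the first, put $\tau=c_0/20$.

*Step 1: a single amplitude.* Let $y\in(0,1]$, and let $g,h$ be finitely supported with
$$\|g\|_2\|h\|_2\le y,\qquad\|g*h\|_2\le\omega/\theta(y). \tag{14}$$
We claim that $\tau\Phi(g*h)\in\mathcal D_{\rm q}$.

Apply Lemma 4 to $\tau g$ and $h$, with $a=\tau y$, $E=\tau\omega/\theta(y)$ and $\bar s=c_0y_*m^2/M^2$. Set $\tilde s=M^2s/m^2$ and $Kx=\tilde s+r$. On $\mathcal E(P)$ we have $|\tilde s|\le c_0y_*$, $|r|\le c_0$ and $7|r|\le y$.

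The bracket in (13) equals $m^2[(v-r-\tilde s)^2-\tilde s^2/M^2]$. For $v=\sigma(Kx)$ we have $v-r-\tilde s=-q(\tilde s+r)$. By Lemma 5, the bracket is at most
$$m^2q(7r)^2\le49\,m^2\theta(y)^2r^2.$$
Since $M/y_*\le2/\omega$, the right side of (13) is at most
$$\Big(\frac{196}{c_0^2}-\frac1{2\tau^2}\Big)\frac{\theta(y)^2r^2}{\omega^2}\le0.$$
The claim follows from Remark 2.

*Step 2: summing over amplitudes.* By truncation, it suffices to treat a finitely supported $v$ with $\|v\|_\infty\le\kappa$ and $\|q(v)\|_2\le\omega$. Let $g*h\in\mathcal F(v)$. For $j\ge1$, put
$$y_j=2^{-j}\kappa,\qquad I_j=\{i:y_j<d_i^2\le2y_j\}.$$
The bound on $\|q(v)\|_2$ gives $|I_j|\le\omega^2/q(y_j)^2$.

Let $\xi^j,\eta^j$ be the restrictions of $\xi,\eta$ to $I_j$, and let $g^j,h^j$ be the corresponding parts of $g,h$. For a pair $(j,l)$, put
$$y=y_{\min\{j,l\}},\qquad\lambda_{jl}=2\cdot2^{-|j-l|/2}\,\|\xi^j\|_2\|\eta^l\|_2.$$
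Then $\|g^j\|_2\|h^l\|_2\le\lambda_{jl}\,y$. Young's inequality, with the $\ell_1$ norm on the factor of smaller index, gives
$$\|g^j*h^l\|_2\le|I_{\min\{j,l\}}|^{1/2}\,\|g^j\|_2\|h^l\|_2\le\lambda_{jl}\,\omega/\theta(y).$$
By Step 1, $\tau\Phi(g^j*h^l)\in\lambda_{jl}\mathcal D_{\rm q}$.

The Cauchy–Schwarz inequality along each diagonal $j-l=k$ gives
$$\sum_{j,l}\lambda_{jl}\le2\sum_{k\in\mathbb Z}2^{-|k|/2}<12.$$
Since $\mathcal D_{\rm q}$ is convex and contains zero, $\tau\Phi(g*h)\in12\,\mathcal D_{\rm q}$. Lemma 3 now gives $\tau\Phi(v)\in24n\,\mathcal D_{\rm q}$. □

**Remark 3.** These results also determine the best single ellipsoid. Let $\mathcal D$ be $\mathcal D_{\rm q}$ or a nonempty $\mathcal D_{\rm sn}(\bar y)$, and choose $x_1,\dots,x_n\in\mathcal D$ with maximal determinant. By Cramer's rule, $\mathcal D\subseteq\sum_i[-x_i,x_i]$. Each $x_i/2$ is interior to $\mathcal D$, so it lies in a certified ellipsoid. By Lemma 2, one certified ellipsoid contains $\mathcal D/(2n)$. In particular, Theorem 4 determines the largest certifiable ball radius, and the $n$-th root of the largest certifiable volume, within a factor $O(n^2)$.

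### 4.3 Beyond quadratic certificates

The summability constraint in $\mathcal Q$ comes from the certificate. Linear feedback itself is not subject to it.

**Theorem 5.** *Let $\theta(\hat y)=1/(4nM)$. Then*
$$\frac{\hat y}{8n^2}\,\mathcal N_\infty\subseteq\mathcal B(K_e)\subseteq\mathcal N_\infty.$$

**Proof of Theorem 5.** Put $c_t=(A^\top)^{-t}b/M$. Since $A^{-\top}A^{-1}=I-bb^\top/M^2$, we have $\sum_tc_tc_t^\top=I$.

The numbers $f_t=b^\top o_t/M$ satisfy $f_{i+j}=c_i^\top o_j$. Applying the Cauchy–Schwarz inequality to even and odd indices separately gives $\|f\|_1\le2n$. Also $o_t^\top o_j=\sum_if_{t+i}f_{i+j}$, so
$$|o_t^\top\Phi(v)|\le4n^2\|v\|_\infty\qquad\forall t.$$

The closed loop is $x^+=A^{-\top}x-bq(y)$ with $y=K_ex$. Hence
$$y_t=-o_t^\top x_0+M\sum_{j<t}f_{t-1-j}\,q(y_j).$$
If $x_0\in\frac{\hat y}{8n^2}\mathcal N_\infty$, the first term has modulus at most $\hat y/2$ and tends to zero. Since $M\|f\|_1\theta(\hat y)\le1/2$, induction gives $|y_t|\le\hat y$ for all $t$. The same identity then gives $\limsup|y_t|\le\frac12\limsup|y_t|$. Thus $y_t\to0$, and $x_t\to0$ because $A^{-\top}$ is Schur. □

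## 5 Examples

### 5.1 The hyperbolic tangent

Write $\mathcal X\approx\mathcal Y$ if $\frac cn\mathcal Y\subseteq\mathcal X\subseteq C\mathcal Y$ for absolute constants $c,C>0$. Define the compact set
$$\mathcal N_\circ=\Phi\{v:\|v\|_2\|v\|_\infty\le1\}.$$

**Corollary 1.** *Let $\sigma=\tanh$. The auxiliary-function condition is feasible for some gain if and only if $M<e^2$. If $2\le M\le7$, then $\mathcal D_{\rm af}\approx\mathcal N_2$. For every $M\ge2$,*
$$\mathcal D_{\rm sn}\approx M^{-1/2}\mathcal N_\circ,\qquad\mathcal D_{\rm q}\approx M^{-1/2}\mathcal N_6,\qquad\mathcal B(K_e)\supseteq\frac{M^{-1/2}}{10\,n^{5/2}}\,\mathcal N_\infty.$$

**Proof of Corollary 1.** At $\bar y=1$ we have $\mu=(1-\tanh1)/(1+\tanh1)=e^{-2}$. For $2\le M\le7$, this gives $\mathcal N_2\subseteq\mathcal S(1)\subseteq5\mathcal N_2$. The claims on the auxiliary function follow from Lemma 1 and Theorems 1 and 3.

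We have $\theta(y)\le y^2/3$, and $\theta(y)\asymp y^2$ on $(0,3]$. For $M\ge2$ it follows that $\kappa\asymp M^{-1/2}$ and $\omega\asymp M^{-3/2}$. Since $\|v\|_\infty\le\|v\|_6$, the set $\mathcal Q$ equals $M^{-1/2}\mathcal N_6$ up to absolute factors, and Theorem 4 applies. Theorem 5 gives the last inclusion, because $\hat y\ge\sqrt{3/(4nM)}$.

It remains to treat $\mathcal D_{\rm sn}$. For $\bar y<y_*$, the inputs defining $\mathcal S(\bar y)$ satisfy $\|v\|_2\|v\|_\infty\le\bar y^2/(m\mu)\le C/M$. This gives the outer bound. Conversely, let $0<\|v\|_2\|v\|_\infty\le1/M$, and take $\bar y=\|v\|_\infty\le M^{-1/2}$. Then $\mu\le\theta(\bar y)\le\bar y^2/3$. So $M\mu\le1/3$, $\alpha\ge2/3$ and $\Phi(v)\in\mathcal S(\bar y)$, and Theorem 3 applies. □

### 5.2 A planar plant with a slow mode

For $0<\epsilon\le1/4$, take $\sigma=\tanh$ and
$$A=\frac1{1-\epsilon}\begin{bmatrix}2&0\\-1&1\end{bmatrix},\qquad b=\frac1{1-\epsilon}\begin{bmatrix}1\\0\end{bmatrix}. \tag{15}$$
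The certificates of (15) are exactly the certificates with contraction factor below $1-\epsilon$ for
$$x_1^+=2x_1+\tanh u,\qquad x_2^+=x_2-x_1.$$
This is an unstable first-order plant with integral action. Let $R(\mathcal X)=\sup_{x\in\mathcal X}|x_2|$ denote the reach of a set along the integrator state.

**Corollary 2.** *For (15),*
$$R(\mathcal D_{\rm af})\asymp\epsilon^{-1/2},\quad R(\mathcal D_{\rm sn})\asymp\epsilon^{-3/4},\quad R(\mathcal D_{\rm q})\asymp\epsilon^{-5/6},\quad R(\mathcal B(K_e))\asymp\epsilon^{-1}.$$
*Moreover, the area of $\mathcal D_{\rm q}$ is $O(\epsilon^{1/6})$ times the area of $\mathcal B(K_e)$.*

**Proof of Corollary 2.** Here $2\le M\le4$ and
$$A^{-t-1}b=(1-\epsilon)^t\big(2^{-t-1},\,1-2^{-t-1}\big)^\top.$$
By $\ell_r$ duality, $R(\mathcal N_r)\asymp\epsilon^{-1+1/r}$ for $r=2,6,\infty$.

On $\mathcal N_\circ$ we have
$$|x_2|\le\min\{\epsilon^{-1}\|v\|_\infty,\ \epsilon^{-1/2}\|v\|_2\}\le\epsilon^{-3/4}.$$
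The input $v_t=\epsilon^{1/4}(1-\epsilon)^t$ attains this order. Corollary 1 now gives the four estimates.

Since $|x_1|\le1$ on $\mathcal N_\infty\supseteq\mathcal D_{\rm q}$, the area of $\mathcal D_{\rm q}$ is $O(\epsilon^{-5/6})$. The symmetric convex set $\mathcal N_\infty$ contains $(\frac12,\frac12)$ and $(a,\epsilon^{-1}-a)$ for some $a\in[0,1]$. Its area, and hence that of $\mathcal B(K_e)$, is at least a constant times $\epsilon^{-1}$. □

### 5.3 A two-neuron network with integral action

The barrier also occurs in the architecture used for the benchmark of La Bella et al. (2024), where every plant state is the output of a neuron. Consider the open-loop unstable network
$$x_1^+=\tanh u,\qquad x_2^+=\tanh(x_1+4x_2),\qquad x_3^+=x_3-x_2,\qquad u=Kx. \tag{16}$$

**Proposition 1.** *Let $0<\epsilon\le1/4$.*

*(i) Suppose that $K$ and $P$ give $\|x^+\|_P\le(1-\epsilon)\|x\|_P$ on $\mathcal E(P)$. Then $|x_3-x_2|\le\epsilon^{-5/6}$ on $\mathcal E(P)$.*

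*(ii) For a suitable $K$, every solution starting from $(0,0,x_3)$ with $|x_3|\le1/(46\epsilon)$ is $O((1-\epsilon)^t)$.*

**Proof of Proposition 1.** The variables $\eta=x_1+4x_2$ and $\ell=x_3-x_2$ satisfy
$$\eta^+=4\tanh\eta+\tanh u,\qquad\ell^+=\ell-\tanh\eta.$$

(i) If $\eta\ge\frac12$, then $\eta^+\ge4\tanh\frac12-1>\frac12$, so the solution does not converge to zero. Hence $|\eta(x)|\le\frac12\|x\|_P$ for all $x$.

Let $\bar x$ maximize $\ell$ on $\mathcal E(P)$, with maximum $R$. Then $\ell(x)=R\,\bar x^\top Px$, and
$$\|x'-\bar x\|_P^2\le2\big(R-\ell(x')\big)/R\qquad\forall x'\in\mathcal E(P).$$
From now on, $\eta$ and $u$ denote the values at $\bar x$. Contraction gives $\tanh\eta\ge\epsilon R$, so $\epsilon R\le\eta\le\frac12$.

The successors of $\bar x$ under (16) and under its linearization both lie in $\mathcal E(P)$, and both have $\ell\ge R-\eta$. Each is therefore within $P$-distance $\sqrt{2\eta/R}$ of $\bar x$. Comparing $\eta$-coordinates gives
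$$|4\tanh\eta+\tanh u-\eta|\le\tfrac12\sqrt{2\eta/R},\qquad|u+3\eta|\le\tfrac12\sqrt{2\eta/R}.$$
Since tanh is 1-Lipschitz, it follows that $|q(3\eta)-4q(\eta)|\le\sqrt{2\eta/R}$.

Now $q'=\tanh^2$, and $0.6y\le\tanh y\le y$ on $[0,\frac32]$. So
$$q(3\eta)-4q(\eta)\ge\big(3.24-\tfrac43\big)\eta^3\ge\sqrt2\,\eta^3.$$
Thus $\eta^5R\le1$, and $\eta\ge\epsilon R$ gives $R\le\epsilon^{-5/6}$.

(ii) Put $\zeta=2\epsilon(\ell-\eta)$ and $u=\zeta-4\eta$. Then
$$\eta^+=\zeta-4q(\eta)-q(u),\qquad\zeta^+=(1-2\epsilon)\zeta+2\epsilon\big(5q(\eta)+q(u)\big).$$
Let $W=\max\{|\zeta|,|\eta|/2\}$, so that $|u|\le9W$. If $W\le1/23$, then
$$5|q(\eta)|+|q(u)|\le\tfrac{769}3W^3\le W/2.$$
Hence $|\zeta^+|\le(1-\epsilon)W$ and $|\eta^+|/2\le\frac34W$, which gives $W^+\le(1-\epsilon)W$.

The stated initial conditions have $W\le1/23$. So $\eta$, $\ell$ and $u$ are $O((1-\epsilon)^t)$, and by (16) so is $x$. □

## 6 Conclusions

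For controllable antistable plants driven through one sigmoid satisfying Assumption 2, the states certifiable by contractive ellipsoids have been determined within a factor $O(n)$. For this class, with a free gain and no performance constraint, the auxiliary-function condition is sector narrowing at the fixed level $\bar y=1$. For tanh, an unbounded factor can be gained by optimizing that level, again by using the best quadratic certificate, and again by passing to the true basin.

The gaps are asymptotic, and the constants have not been optimized. The outer bounds rely on the input being linear in the closed-loop state. For several neurons, the barrier has been proved here only for the network (16), and a general characterization remains open.
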